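# GAMES OF PREDICTION OF PERIODIC SEQUENCES IN NOISE

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

An Emitter produces a binary sequence of period at most $T$. A Predictor sees it through a memoryless noisy channel and must predict one digit, at a moment of his choice, within $T^\beta$ steps. He uses a randomized time-invariant automaton with no external clock. We find the critical exponent $\beta$ for automata with few states.

For a symmetric channel the critical exponent is $1/s$, where $s$ is a strong data processing constant of the channel. If each digit is reversed with probability $\eta$, it is $1/(1-2\eta)^2$. For $1<\beta<1/s$, even $T^c$ states, for some $c>0$, give only a vanishing advantage over a coin toss. For $\beta>1/s$, a randomly chosen automaton with $(\log T)^{O(1)}$ states has a fixed advantage against every sequence.

For patterns of independent random digits with period of order $T$, and any informative channel, we obtain the corresponding exponent and show that the transition is all-or-nothing. With a sufficiently large power of $T$ as the number of states, every $\beta>1$ allows arbitrarily small error. The worst-case value above the critical exponent is bounded but not determined exactly.

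## 1. INTRODUCTION.

In an emission-prediction game one player produces a sequence, and the other watches it and eventually makes a single prediction. These games go back to the aiming and evasion problems of Isaacs [13] and Blackwell [6]. Shubert [17] considered periodic sequences. His Emitter stands for a simple programmed device, such as a search radar switched on and off in a fixed pattern. His Predictor is a defender who cannot afford to watch for long. The underlying question is how long the defender must watch before observation is of any use.

In [17] the digits are seen without error and can all be remembered. Then $2T$ observations determine a sequence of period at most $T$. We assume instead that:

(1) the digits are observed through noise;

(2) Predictor is himself a simple device, with few states.

Noise alone has little effect on the time required. The two assumptions together change its order of magnitude, and we determine the new exponent. If one digit in four is reversed, a Predictor with $T^{o(1)}$ states needs time $T^{4+o(1)}$.

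The main result is Proposition 4.1, which gives the exponent for every symmetric channel when Emitter chooses his pattern freely. Its lower bound, Proposition 3.1, holds for automata with arbitrary transition probabilities, even when the period is known. Propositions 3.1 and 3.2 together settle the case of a random pattern, apart from the critical exponent itself. Proposition 4.2 bounds the value of the game for the binary symmetric channel. Proposition 4.3 shows that the delay is caused by the lack of memory.

The exponent has a simple explanation. A small automaton can recognize a place in the cycle by waiting for a rare event in its observations. An event of probability $T^{-\beta}$ carries at most $s\beta\ln T$ units of information about the true digits, and singling out one of $T$ places takes $\ln T$ units. The difficulty is to exclude all other strategies. The automaton sees the pattern $T^{\beta-1}$ times, far more often than is needed to determine it, and might accumulate evidence from one cycle to the next.

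Prediction by automata in repeated games was studied by Ben-Porath [4] and by Neyman and Spencer [14]. The closest work on periodic inputs is that of Peretz [16], on the time and space needed to find a cycle length, and of Smith [18], on eventual prediction. These papers assume exact observation. Our automata are those of Hellman and Cover [12], whose theory mainly concerns independent observations; see the survey [5]. We know of no earlier determination of the observation time under (1) and (2).

Several ideas are borrowed. Rare-event tests and hypercontractive bounds are used together in work on common randomness [7], [11] and near-neighbor search [3]. Noise is known to help dependent bits fool small machines [10]. The concentration of weight on a few places, used in our upper bounds, is the freezing phenomenon of Derrida's random energy model [8].

## 2. PRELIMINARIES.

Digits are $+1$ and $-1$. A sequence $\omega=(\omega_1,\omega_2,\ldots)$ has period $t$ if $\omega_{n+t}=\omega_n$ for all $n$; we do not require $t$ to be minimal. We write $L=\ln T$, and all limits are taken as $T\to\infty$. Constants may depend on the channel and on fixed parameters, but not on $T$, the sequence or the automaton. "With high probability" means with probability $1-o(1)$.

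A *channel* is a pair of distinct distributions $W(\cdot|+1)$, $W(\cdot|-1)$ on a finite set $A$. Letters impossible under both are discarded. Since the distributions are distinct, there is a function $\hat x$ on $A$ with

$$\sum_y W(y|x)\,\hat x(y)=x,\qquad x=\pm1 .$$

The channel is *symmetric* if $A$ has an involution $y\mapsto -y$ with $W(-y|-x)=W(y|x)$. The *binary symmetric channel* reverses a digit with probability $\eta\in(0,\frac12)$; for it we write $\rho=1-2\eta$.

Let $\beta>1$ and $N=\lfloor T^\beta\rfloor$. The game $G(T,k,\beta)$ is played as follows.

(1) Emitter chooses a sequence $\omega$ with a period at most $T$.

(2) Predictor chooses an automaton with at most $k$ states. It consists of an initial distribution, a stochastic matrix for each letter of $A$, and a mark $+1$ or $-1$ on some of the states.

(3) The automaton reads $y_1,y_2,\ldots$. Given $\omega$, these are independent, with laws $W(\cdot|\omega_n)$. At the first time $n$ at which it is in a marked state, it predicts that $\omega_{n+1}$ equals the mark.

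(4) The payoff to Emitter is zero if a correct prediction is made at a time $n\le N$, and one otherwise.

Both players may use mixed strategies. Since Emitter has finitely many pure strategies, the game has a value $v(T,k,\beta)$ [19]. A coin toss shows that $v\le\frac12$ for $k\ge2$.

Let $X$ be a random digit with mean $m\in(-1,1)$, and let $Y$ be its observation. A *density* is a function $g\ge0$ on $A$ with $Eg(Y)=1$. Put

$$f(x)=E[g(Y)\mid X=x],\qquad D_X=E\,f(X)\ln f(X),\qquad D_Y=E\,g(Y)\ln g(Y),$$

and define

$$s(m)=\sup_{g\not\equiv1}\frac{D_X}{D_Y}.$$

This is the strong data processing constant denoted $s^*(Y;X)$ in [2]. We have $0<s(m)\le1$, and by continuity the supremum may be restricted to positive $g$. We need the following known form of hypercontractivity ([2], Theorems 1(e) and 3; see also [1]).

**Lemma 2.1:** Let $s(m)<\sigma<1$, let $q>1$ be sufficiently close to $1$, and put $p=1+\sigma(q-1)$. For every $n$, independent copies $(X_l,Y_l)$ of $(X,Y)$, and every function $g$ on $A^n$,

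$$\big\|E[g(Y_1,\ldots,Y_n)\mid X_1,\ldots,X_n]\big\|_q\le\|g(Y_1,\ldots,Y_n)\|_p .$$

**Lemma 2.2:** For the binary symmetric channel,

$$\frac1{s(m)}=1+\frac{1-\rho^2}{\rho^2(1-m^2)} .$$

**Proof:** A positive density has the form $g(y)=(1+\theta y)/(1+\theta\rho m)$ with $|\theta|<1$. Then $f(x)=(1+\theta\rho x)/(1+\theta\rho m)$, and for $\theta\ne0$

$$\frac{E(1/f)-1}{E(1/g)-1}=\frac{\rho^2(1-m^2)}{1-\rho^2m^2}\cdot\frac{1-\theta^2}{1-\theta^2\rho^2}. \tag{1}$$

The last factor is at most $1$ and tends to $1$ as $\theta\to0$. With $g_r=1+r(g-1)$, Taylor's formula gives

$$D_Y=\int_0^1(1-r)\,r^{-2}\,\big(E(1/g_r)-1\big)\,dr,$$

and similarly for $D_X$. Applying (1) to each $g_r$ shows that $s(m)$ is the first factor on the right of (1). This is the stated formula.

The next two lemmas concern matrices. The first is a relative of known bounds for exponential sums [9] and for first-passage probabilities [15].

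**Lemma 2.3:** For every nonnegative $k\times k$ matrix $P$,

$$P^n(i,j)\le\frac{k}{n+1}\sum_{l=0}^{2n}P^l(i,j).$$

**Proof:** As $z$ ranges over row vectors, the sequences $a=((zP^l)(j))_{0\le l\le n}$ form a space of dimension at most $k$. Give it the $\ell_1$ norm. By Auerbach's lemma it has a basis of unit vectors $b^1,\ldots,b^d$ whose coordinate functionals have norm one. Hence $|a_l|\le\|a\|_1\sum_h|b^h_l|$.

Since $\sum_l\sum_h|b^h_l|\le k$, there is an index $l_0$ with $|a_{l_0}|\le k\|a\|_1/(n+1)$ for every $a$ in the space. Take for $z$ the $i$-th row of $P^{n-l_0}$.

**Lemma 2.4:** Let $Q$ be a nonnegative square matrix with row sums less than one, and let $G=\sum_{n\ge0}Q^n$. For all states $h,i,j$,

$$G(h,i)\sum_lQ(i,l)\,|G(l,j)-G(i,j)|\le2G(h,j).$$

**Proof:** Consider the killed chain with matrix $Q$. Let $H(l)=G(l,j)$, and let $a(l)$ be the probability of ever visiting $i$ from $l$, time zero included. Set both functions equal to zero after killing. The strong Markov property gives $H(l)\ge a(l)H(i)$.

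Let $J$ be the state one step after $i$. Then

$$E\,(H(i)-H(J))_+\le H(i)\,E(1-a(J))=H(i)/G(i,i).$$

Since $EH(J)\le H(i)$, it follows that $E|H(J)-H(i)|\le2H(i)/G(i,i)$. Multiply by $G(h,i)=a(h)G(i,i)$ and use $a(h)H(i)\le H(h)$.

All our strategies for Predictor are assembled in one way. Cut $\omega$ into consecutive blocks $x^0,x^1,\ldots$ of a fixed length. If $\omega$ has period $t$, then $x^{j+t}=x^j$. We write $\langle\cdot\rangle$ for the average over $x=x^0,\ldots,x^{t-1}$.

A *filter* consists of a target place $i$ and a randomized rule. The rule reads the observations in places $1,\ldots,i-1$ of a block and then accepts or rejects. If $\phi(x)$ is its probability of accepting when the true block is $x$, we put

$$\text{rate}=\langle\phi\rangle,\qquad \text{bias}=\langle\phi(x)x_i\rangle/\langle\phi\rangle .$$

A list of filters with a common block length is *small* if that length, the number of filters, and the number of states of each rule are $L^{O(1)}$. Each rule below needs only the current place and a bounded number of letter counts.

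**Lemma 2.5:** Let $1<\beta'<\beta$ and $0<V\le1$. To every small list there corresponds an automaton with $L^{O(1)}$ states and the following property. If $\omega$ has a period at most $T$, and some filter in the list has rate at least $T^{-\beta'}$ and absolute bias at least $V$, then the expected payoff is at most $(1-V)/2+o(1)$.

**Proof:** Add to the list the thinned filters $2^{-h}\phi$ for $0\le h\le2L$. Thinning preserves the bias. Since $1/(2LT)\ge T^{-\beta'}$ for large $T$, the enlarged list contains a filter that satisfies the hypothesis and also $t\langle\phi\rangle\le1/L$. Call it *good*. Let $R$ be the size of the enlarged list, and fix $\beta'<\beta''<\beta$.

A *trial* of a filter has two parts.

(a) Skip whole blocks, stopping after each with probability $1/(TRL^2)$.

(b) Apply the filter to successive blocks until it accepts. After each rejection, abandon the trial with probability $T^{-\beta''}$.

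The outcome is $\hat x$ of the observation at the accepted target, or zero if the trial is abandoned.

The automaton makes $\lceil L\rceil$ trials of each filter in turn. It selects the first filter whose average outcome has absolute value at least $V-2L^{-1/4}$, and starts one more trial of it. On acceptance it predicts the sign of that average. On abandonment it tosses a coin. This takes $L^{O(1)}$ states and expected time $L^{O(1)}T^{\beta''}=o(N)$.

Whatever the past, the index modulo $t$ of the block at which (b) starts is within total variation $O(1/(RL^2))$ of uniform. At a total cost of $O(1/L)$ we may therefore treat these indices as independent and uniform. The trials of a filter are then independent, with a common mean outcome $\mu$. A final trial predicting the sign $\epsilon$ is correct with probability $(1+\epsilon\mu)/2$.

For the good filter, abandonment has probability $O(T^{\beta'-\beta''})$. Without abandonment, the index of the accepted block has a law proportional to $\phi(x^j)$ up to factors $1+O(1/L)$. This is because a whole cycle yields an acceptance with probability at most $1/L$. Thus $|\mu|\ge V-O(1/L)$ for this filter.

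By Hoeffding's inequality, with high probability all $R$ averages are within $L^{-1/4}$ of their means. Then a filter is selected, and it has $\epsilon\mu\ge V-3L^{-1/4}$. The lemma follows.

## 3. GAMES WITH RANDOM PATTERN.

In this section chance takes the place of Emitter. We assume that

(1) the period $t$ is a fixed integer with $T/2\le t\le T$;

(2) the digits $\omega_1,\ldots,\omega_t$ are independent with mean $m\in(-1,1)$.

The channel is arbitrary. Without observing anything, Predictor can achieve the error probability $(1-|m|)/2$.

**Proposition 3.1:** Let $1<\beta<1/s(m)$. There is $c>0$ such that, for all large $T$, every automaton with at most $T^c$ states has expected payoff at least

$$\frac{1-|m|}{2}-T^{-c}.$$

The automaton may depend on $t$.

**Proof:** Choose $\sigma$ with $s(m)<\sigma<1/\beta$. Take $p$ and $q\le2$ as in Lemma 2.1, with $q$ so close to $1$ that

$$\gamma=\Big(1-\frac1q\Big)-\beta\Big(1-\frac1p\Big)=(q-1)\Big(\frac1q-\frac{\beta\sigma}{p}\Big)>0 .$$

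Put $K=T^{\gamma/12}$, and consider an automaton with $k\le K$ states. The letter $C$ denotes constants that may change from line to line.

*Step 1. Reduction to a signed occupation vector.* Let $P_x$ be the transition matrix when the true digit is $x$, averaged over the channel, with the rows of marked states replaced by zero. Write

$$P_x=P+(x-m)\Delta,\qquad P=EP_X,\qquad \Delta=\tfrac12(P_{+1}-P_{-1}).$$

The rows of $\Delta$ sum to zero, and $|\Delta|\le P/(1-|m|)$ entrywise.

Let $\pi_0$ be the initial distribution, $\pi_n=\pi_0P_{\omega_1}\cdots P_{\omega_n}$, and $\xi_n=\omega_n-m$. Define the row vectors

$$\nu=\sum_{n=0}^N\pi_n,\qquad b'=\sum_{n=0}^{t-1}\xi_{n+1}\pi_n,\qquad b''=\sum_{n=t}^N\xi_{n+1}\pi_n,\qquad b=b'+b''.$$

Let $\chi$ be the column vector of marks, with zeros at unmarked states. Given $\omega$, the probability of a timely correct prediction minus that of a timely wrong one is $m\nu\chi+b\chi$. At most one prediction is made, so $|\nu\chi|\le1$ and $|b''\chi|\le2$.

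During the first period $\xi_{n+1}$ is independent of $\pi_n$, so $Eb'=0$. The expected payoff is therefore at least $\frac12(1-|m|-E|b''\chi|)$. It suffices to prove

$$E|b''\chi|\le C/K, \tag{2}$$

for then $c=\gamma/13$ will do.

*Step 2. The vector $b$ controls $\nu$.* Put

$$z=\frac N{N+1},\qquad G=\sum_{n\ge0}z^nP^n,\qquad w=\mathbf 1G,$$

where $\mathbf 1$ is the row of ones. Then $w\ge\mathbf 1$, and $w(j)\le k$ for each marked state $j$. From $zwP\le w$ and $z^{-N}\le3$ we get

$$wP^l\le3w,\qquad 0\le l\le N. \tag{3}$$

Summing the identities $\pi_{n+1}=\pi_nP+\xi_{n+1}\pi_n\Delta$ gives $\nu\le\pi_0+\nu P+b\Delta$. Since $(1-z)\nu P\le\mathbf 1$, we obtain $\nu(I-zP)\le2\cdot\mathbf 1+b\Delta$. Multiplication by the nonnegative matrix $G$ yields

$$\nu\le2w+b\Delta G.$$

Because the rows of $\Delta$ sum to zero,

$$(\Delta G)(i,j)=\sum_l\Delta(i,l)\,\big(G(l,j)-G(i,j)\big).$$

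Lemma 2.4 with $Q=zP$, summed over $h$, now gives $w(i)\,|(\Delta G)(i,j)|\le Cw(j)$. Hence

$$\Gamma:=\max_j\frac{\nu(j)}{w(j)}\le2+Ck\max_j\frac{|b(j)|}{w(j)}. \tag{4}$$

We also have $E|b'(j)|\le2\sum_{n<t}(\pi_0P^n)(j)\le6w(j)$. So, except with probability $6/K$,

$$|b'|\le kKw. \tag{5}$$

*Step 3. Windows of one period.* Let $M=\lfloor t/2\rfloor$ and

$$S(i,j)=\frac tN+\sum_{l<2t}P^l(i,j).$$

For $a\ge0$ put

$$f_{a,l}(i,j)=(P_{\omega_{a+1}}\cdots P_{\omega_{a+l}})(i,j),\qquad Z_a(i,j)=\max_I\Big|\sum_{l\in I}\xi_{a+l+1}f_{a,l}(i,j)\Big|,$$

where $I$ runs over the intervals contained in $[M,t)$. Note that $Z_{a+t}=Z_a$.

The digits $\omega_{a+1},\ldots,\omega_{a+t}$ are independent. Moreover, $f_{a,l}(i,j)$ is the conditional expectation, given these digits, of a $[0,1]$-valued function of $l$ observations. That function has mean $P^l(i,j)$. Lemmas 2.1 and 2.3 therefore give, for $M\le l<t$,

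$$\|f_{a,l}(i,j)\|_q\le P^l(i,j)^{1/p}\le\big(kS(i,j)/M\big)^{1/p}.$$

The terms in the definition of $Z_a$ are martingale differences $d_l$. For $1<q\le2$, the inequalities of Doob and Burkholder bound the $q$-th moment of the largest absolute partial sum by $C\sum_lE|d_l|^q$. Using $S(i,j)/t\ge1/N$, we obtain

$$\begin{aligned}EZ_a(i,j)&\le Ct^{1/q}\big(kS(i,j)/t\big)^{1/p}\\&\le CkS(i,j)\,t^{1/q-1}N^{1-1/p}\le CkS(i,j)\,T^{-\gamma}.\end{aligned} \tag{6}$$

Set $R_a=\sum_{i,j}Z_a(i,j)/S(i,j)$. By (6), except with probability $C/K$,

$$\frac1M\sum_{r=0}^{M-1}(R_r+R_{r+M})\le k^3KT^{-\gamma}. \tag{7}$$

*Step 4. The vector $\nu$ controls $b''$.* Fix a sequence $\omega$ satisfying (5) and (7). For $0\le r<M$ consider the set of cut points

$$\mathcal C_r=\{r,\ r+M,\ r+t,\ r+t+M,\ r+2t,\ \ldots\}.$$

By (7), at least two thirds of the values of $r$ satisfy

$$R_a\le\theta:=3k^3KT^{-\gamma}\qquad\text{for all }a\in\mathcal C_r.$$

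The sets $\mathcal C_r$ are disjoint. Hence at least two thirds of the values of $r$ also satisfy

$$\sum_{a\in\mathcal C_r,\ a\le N}\pi_a(i)\le\frac{3k\,\nu(i)}{M}\qquad\text{for all }i.$$

Choose $r$ with both properties. If $a<a'<a''$ are consecutive cut points, then $[a',a'')\subset a+[M,t)$. These intervals cover $[t,N]$ without overlap. For $n\in[a',a'')$ write $\pi_n=\pi_aP_{\omega_{a+1}}\cdots P_{\omega_n}$. This gives

$$\begin{aligned}|b''(j)|&\le\sum_{a\in\mathcal C_r,\ a\le N}\ \sum_i\pi_a(i)Z_a(i,j)\\&\le\frac{3k\theta}{M}\sum_i\nu(i)S(i,j)\le Ck\theta(\Gamma+1)\,w(j).\end{aligned} \tag{8}$$

The last inequality uses (3), $\nu\le\Gamma w$, $\sum_i\nu(i)\le N+1$, and $2t\le N$ for large $T$.

Substituting (5) and (8) into (4), we find

$$\Gamma\le Ck^2K+Ck^2\theta(\Gamma+1).$$

Since $k^2\theta\le3T^{-\gamma/2}\to0$, it follows that $\Gamma\le Ck^2K$. Summing (8) over the marked states now yields

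$$|b''\chi|\le Ck^5K\theta\le CK^{10}T^{-\gamma}=C/K^2 .$$

The excluded sequences have probability at most $C/K$, and on them $|b''\chi|\le2$. This proves (2) and the proposition.

**Remark:** The proof bounds the excess of correct over wrong predictions. The conclusion therefore also holds if a missed deadline is settled by a coin toss.

**Proposition 3.2:** Let $\beta>1/s(m)$ and $0<\varepsilon<1$. For all large $T$ there is an automaton with $L^{O(1)}$ states, not depending on $t$, whose expected payoff is at most $\varepsilon$.

**Proof:** Choose a positive density $g$ with $D_X>0$ and a number $\beta'$ such that $D_Y/D_X<\beta'<\beta$. For a small $\delta>0$ put

$$n=\lceil(1+\delta)L/D_X\rceil,\qquad\psi(\zeta)=\ln Ef(X)^\zeta,\qquad I(\zeta)=\zeta\psi'(\zeta)-\psi(\zeta). \tag{9}$$

Let $E_\zeta$ denote expectation under the law of $X$ reweighted by $f^\zeta e^{-\psi(\zeta)}$. The relative entropy of this law with respect to the original one is $I(\zeta)$, which increases strictly from $I(0)=0$ to $I(1)=D_X$.

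Choose $\zeta$ so that $nI(\zeta)=L-3\ln L$. For small $\delta$ and large $T$, the number $\zeta$ is as close to $1$ as we wish; in particular $\zeta\ge\frac12$. Use blocks of length $n+\ell$, where $\ell=O(\ln L)$ is fixed below, and put

$$\Lambda=\prod_{l\le n}g(y_l),\qquad F(x)=E[\Lambda\mid x]=\prod_{l\le n}f(x_l).$$

We first find a block that carries a large share of the total weight. Call a block *special* if the number of digits $+1$ in its first $n$ places is $\lfloor nE_\zeta(1+X)/2\rfloor$. By Stirling's formula, the probability of this is at least a constant times

$$n^{-1/2}e^{-nI(\zeta)}\asymp L^{5/2}/T.$$

The first $\lfloor t/(n+\ell)\rfloor$ blocks are independent. So with high probability one of them, $x^*$, is special.

All special blocks have the same weight $F_*=\exp(n\psi'(\zeta)+O(1))$, and

$$E\sum_{j<t}F(x^j)^\zeta=te^{n\psi(\zeta)}=O(L^3F_*^\zeta).$$

With high probability, therefore, $\sum_{j<t}(F(x^j)/F_*)^\zeta\le L^4$. Since $\frac12\le\zeta<1$, this implies

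$$\sum_{j<t}F(x^j)\le L^8F_* . \tag{10}$$

Next we turn the weight into a filter. Let $d(x)$ be the mean of $\ln(g(y)/f(x))$ under the law $W(y|x)g(y)/f(x)$. Then $E_1d=D_Y-D_X$. Put $H=\exp(nE_\zeta d+\delta L)$, and accept with probability $\min\{1,\Lambda/(HF_*)\}$.

Always $\phi(x)\le F(x)/(HF_*)$. Given $x^*$, reweight the law of the observations by $\Lambda/F_*$. Then $\ln(\Lambda/F_*)$ is a sum of $n$ independent bounded terms with total mean $nE_\zeta d+O(1)$. It is at most $\ln H$ with high probability, so $\phi(x^*)\ge1/(2H)$.

By (10), the share of $x^*$ in $\sum_{j<t}\phi(x^j)$ is at least $1/(2L^8)$. Also, if $\delta$ is small, the exponent $\ln(TH)/L$ is as close to $D_Y/D_X$ as we wish. Fix $\delta$ so that it stays below $\beta'$ by a positive constant.

Finally we enlarge the share of $x^*$. Let $\alpha=1/\max|\hat x|\le1$. For each word $u\in\{\pm1\}^\ell$ and each $i\le\ell$, form a filter with target $n+i$. It applies the preceding rule and then passes each place $n+l$, $l<i$, with probability $(1+\alpha u_l\hat x(y_{n+l}))/2$. These filters form a small list.

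Take for $u$ the last $\ell$ digits of $x^*$, and let $\mu_i$ be $u_i$ times the bias of the $i$-th filter. Passing place $n+i$ multiplies the share of $x^*$ by $(1+\alpha)/(1+\alpha\mu_i)$. If $\mu_i\le1-\varepsilon$, this factor is at least $1+\alpha\varepsilon/2$.

Choose $\ell=O(\ln L)$ with $(1+\alpha\varepsilon/2)^\ell>2L^8$. A share cannot exceed one, so $\mu_i>1-\varepsilon$ for some $i$. That filter has rate at least $2^{-\ell}/(2HT)\ge T^{-\beta'}$. By Lemma 2.5 the expected payoff is at most $\varepsilon/2+o(1)$.

## 4. GAMES WITH FREELY CHOSEN PATTERN.

We return to $G(T,k,\beta)$, in which Emitter chooses both the period and the digits. Predictor can no longer rely on randomness in the pattern, so he puts randomness into the design of his filters.

**Proposition 4.1:** Let the channel be symmetric, and let $s=s(0)$.

(a) If $1<\beta<1/s$, there is $c>0$ such that $v(T,k,\beta)\ge\frac12-T^{-c}$ for all large $T$ and all $k\le T^c$.

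(b) If $\beta>1/s$, there are $\varepsilon>0$ and $C$ such that $v(T,k,\beta)\le\frac12-\varepsilon$ for all large $T$ and all $k\ge L^C$.

For the binary symmetric channel, $1/s=1/(1-2\eta)^2$.

**Proof:** Part (a) is Proposition 3.1 with $m=0$ and $t=T$. The last statement is Lemma 2.2.

For (b), take $m=0$, choose $g$ and $\beta'$ as in Proposition 3.2, and define $n$ and $\psi$ by (9). Now $f(x)=1+ax$ with $0<|a|<1$. Use blocks of length $n$. Predictor draws independent fair signs $u_1,\ldots,u_n$ and builds them into his automaton.

Fix any $\omega$ of period $t\le T$, and put

$$\Lambda_i=\prod_{l\le i}g(u_ly_l),\qquad F_i(x)=\prod_{l\le i}f(u_lx_l),\qquad Z_i=\langle F_i\rangle .$$

By the symmetry of the channel, $E[\Lambda_i\mid u,x]=F_i(x)$. Moreover $Z_0=1$ and

$$Z_i=Z_{i-1}(1+au_im_i),\qquad m_i=\langle F_{i-1}(x)x_i\rangle/Z_{i-1}. \tag{11}$$

For $0<\zeta<1$, subadditivity of the $\zeta$-th power gives $EZ_n^\zeta\le T^{1-\zeta}e^{n\psi(\zeta)}$. We have $\psi(1)=0$ and $n\psi'(1)\ge(1+\delta)L$. For a fixed $\zeta$ near $1$ the bound is thus at most $T^{-2c}$, with some $0<c\le\delta$. With high probability, therefore,

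$$Z_n\le T^{-c}. \tag{12}$$

Let $B=\exp(nD_Y+\delta L)$. For each fixed $x$, averaging over $u$ and the noise makes the letters $u_ly_l$ independent copies of $Y$. After reweighting by $\Lambda_i$, the terms $\ln g(u_ly_l)$ are independent and bounded, with mean $D_Y$. Hoeffding's inequality gives

$$E[\Lambda_i;\ \Lambda_i>B\mid x]\le T^{-2c}\qquad(i\le n),$$

after decreasing $c$ if necessary. By Markov's inequality, with high probability over $u$,

$$\big\langle E[\Lambda_i;\ \Lambda_i>B\mid u,x]\big\rangle\le T^{-c}\qquad\text{for all }i\le n. \tag{13}$$

Since $n=O(L)$, there is a constant $V>0$ with $(1-V)^n\ge T^{-c/2}$. By (11) and (12), some $i$ has $|m_i|>V$. For the first such $i$ we have $Z_{i-1}\ge T^{-c/2}$.

Consider the filter with target $i$ that accepts with probability $\min\{1,\Lambda_{i-1}/B\}$. By (13),

$$0\le B\phi\le F_{i-1},\qquad\langle F_{i-1}-B\phi\rangle\le T^{-c}=o(Z_{i-1}).$$

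Its bias is therefore $m_i+o(1)$. Its rate is at least $T^{-c/2}/(2B)$, which exceeds $T^{-\beta'}$ if $\delta$ is small. Apply Lemma 2.5, with $V/2$ in place of $V$, to the list of these filters for $i=1,\ldots,n$. All estimates are uniform in $\omega$, and (b) follows.

For the binary symmetric channel we can estimate the value at every exponent.

**Proposition 4.2:** Consider the binary symmetric channel. Let $\beta>1$ and

$$\kappa=\min\Big\{1,\ \frac{1-\rho^2}{\rho^2(\beta-1)}\Big\}.$$

Suppose $k(T)$ grows faster than every power of $\ln T$ and more slowly than every positive power of $T$. Then every limit point $v$ of $v(T,k(T),\beta)$ satisfies

$$\kappa\le4v(1-v)\le\sqrt\kappa .$$

In particular, the value tends to $\frac12$ if and only if $\beta\le1/\rho^2$.

**Proof:** If $0<1-m^2<\kappa$, then $\beta<1/s(m)$ by Lemma 2.2. Proposition 3.1 gives $v\ge(1-|m|)/2$, and hence $4v(1-v)\ge1-m^2$. This proves the first inequality.

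For the second we may assume $\kappa<1$. Fix $1<r<\kappa^{-1/2}$, so that

$$1+r^2(1-\rho^2)/\rho^2<\beta. \tag{14}$$

Put $\tau=r^2L$ and $\lambda_n=\sqrt{2\tau/n}$. Use blocks of length $\lceil L^3\rceil+1$ and a word $u$ of independent fair signs. Fix $\omega$ and define

$$\Phi(n,\lambda)=E\ln\Big\langle\exp\Big(\lambda\sum_{l\le n}u_lx_l\Big)\Big\rangle .$$

Jensen's inequality, applied in both directions, gives $0\le\Phi(n,\lambda_n)\le\tau$. The usual bound on the maximum of at most $T$ sums of random signs gives $\partial\Phi/\partial\lambda\le\sqrt{2nL}$.

Let $m_n$ be the mean of $x_{n+1}$ under the weights $\exp(\lambda_n\sum_{l\le n}u_lx_l)$. Averaging over $u_{n+1}$, we obtain for $L^2\le n<L^3$

$$\begin{aligned}\Phi(n+1,\lambda_n)-\Phi(n,\lambda_n)&=\tfrac12E\ln\big(1+(1-m_n^2)\sinh^2\lambda_n\big)\\&=\frac\tau nE(1-m_n^2)+O(\tau^2/n^2).\end{aligned}$$

On the other hand,

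$$\Phi(n+1,\lambda_n)-\Phi(n+1,\lambda_{n+1})\le(\lambda_n-\lambda_{n+1})\sqrt{2(n+1)L}\le\frac\tau{rn}.$$

Subtract and sum over $n$. The left side telescopes, so

$$\sum_{L^2\le n<L^3}\frac1n\Big(E(1-m_n^2)-\frac1r\Big)\le1+o(1).$$

The sum of $1/n$ over this range tends to infinity. Hence $Em_n^2\ge1-1/r-o(1)$ for some $n$, which may depend on $\omega$. For any small fixed $\varepsilon>0$, we then have $m_n^2\ge1-1/r-2\varepsilon$ with probability at least $\varepsilon$. Among $\lceil L\rceil$ independent words $u$, with high probability one has this property.

It remains to realize the weights by a filter. Let $\theta=\rho^{-1}\tanh\lambda_n=O(L^{-1/2})$ and

$$\Lambda=\prod_{l\le n}(1+\theta u_ly_l).$$

Then $F(x)=E[\Lambda\mid u,x]$ is proportional to $\exp(\lambda_n\sum_{l\le n} u_lx_l)$.

Given $u$ and $x$, reweight the observations by $\Lambda/F(x)$. Then $\ln(\Lambda/F(x))$ is a sum of $n$ independent terms of size $O(\theta)$, each with mean $(1-\rho^2)\theta^2/2+O(\theta^3)$. Its mean is $r^2(1-\rho^2)L/\rho^2+o(L)$ and its variance is $O(L)$. So, for fixed $\delta>0$ and $H=T^{\,r^2(1-\rho^2)/\rho^2+\delta}$,

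$$E[\Lambda;\ \Lambda>HF(x)\mid u,x]=o(F(x))$$

uniformly in $u$ and $x$.

Choose an integer $h$ with $H\max_jF(x^j)\le2^h<2H\max_jF(x^j)$. Then $|h|\le L^4$. Consider the filter with target $n+1$ that accepts with probability $\min\{1,2^{-h}\Lambda\}$. It has $\phi(x^j)=(1-o(1))2^{-h}F(x^j)$ for all $j$. Its bias is thus $m_n+o(1)$, and its rate is at least $1/(3HT)$.

By (14), for small $\delta$ this rate exceeds $T^{-\beta'}$ with some $\beta'<\beta$. The filters for all $n$, all $|h|\le L^4$ and all the drawn words $u$ form a small list. Lemma 2.5 gives $4v(1-v)\le1/r+3\varepsilon$. Let $\varepsilon\to0$ and $r\to\kappa^{-1/2}$.

The last proposition shows that polynomially many states remove the delay.

**Proposition 4.3:** For every channel, every $\beta>1$ and every $0<\varepsilon<\frac13$, there is $C$ such that $v(T,k,\beta)\le2\varepsilon$ for all large $T$ and all $k\ge T^C$.

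**Proof:** Fix $0<\delta<\min\{1,\beta-1\}$. Use blocks made of $J=\lceil24L/\varepsilon\rceil$ segments, each of a large constant length $\ell$. The automaton stores the observations $o_l$ of the first block $x^0$, which takes $T^{O(1)}$ states. It then applies Lemma 2.5 to the rest of the sequence, with a list depending on $o$.

A segment of a later block *passes* if the average of $\hat x(o_l)\hat x(y_l)$ over it is at least $1-\varepsilon$. A segment that fails causes rejection with probability $\frac12$. Given $o$, let $p_h(x)\in[\frac12,1]$ be the probability that block $x$ survives segment $h$, and put $\phi_h=p_1\cdots p_h$. The list contains, for each $h$ and each target in segment $h$, the filter $\phi_{h-1}$.

Let $q_h(x)$ be the average of $x^0_lx_l$ over segment $h$. For large $\ell$, Hoeffding's inequality gives, with expectations over $o$,

$$E(1-p_h(x^0))\le\frac{\delta\varepsilon}{100},\qquad Ep_h(x)\le\frac34\quad\text{if }q_h(x)\le1-2\varepsilon .$$

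Now $-\ln\phi_J(x^0)\le2\sum_h(1-p_h(x^0))$. The right side is a sum of independent bounded terms with mean at most $\delta L/2$. With high probability, therefore,

$$\langle\phi_J\rangle\ge\phi_J(x^0)/T\ge T^{-1-\delta}. \tag{15}$$

Call $h$ *good* if $\langle\phi_{h-1}q_h\rangle\ge(1-3\varepsilon)\langle\phi_{h-1}\rangle$. This depends only on the segments of $o$ before $h$. If $h$ is not good, the blocks with $q_h\le1-2\varepsilon$ carry at least the fraction $\varepsilon/2$ of the weight $\phi_{h-1}$. The conditional expectation of $\langle\phi_h\rangle$ is then at most $(1-\varepsilon/8)\langle\phi_{h-1}\rangle$. Consequently

$$E\big[\langle\phi_J\rangle;\ \text{no }h\text{ is good}\big]\le(1-\varepsilon/8)^J\le T^{-3}.$$

Together with (15), this shows that with high probability some $h$ is good and $\langle\phi_{h-1}\rangle\ge T^{-1-\delta}$. Some target in segment $h$ then has absolute bias at least $1-3\varepsilon$. By Lemma 2.5 the expected payoff is at most $3\varepsilon/2+o(1)$.

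**Corollary:** Let the channel be symmetric, and consider the number of bits $\log_2k$ that Predictor needs to obtain a sufficiently small fixed advantage over a coin toss. It is $\Theta(\log T)$ for $1<\beta<1/s(0)$, and $O(\log\log T)$ for $\beta>1/s(0)$.

**Example:** Let one digit in four be reversed, so that $\rho=\frac12$, and let $k(T)$ be as in Proposition 4.2. Up to $\beta=4$ the value tends to $\frac12$. For $\beta=13$ we have $\kappa=\frac14$, and every limit point of the value lies between $0.066$ and $0.147$.

Now suppose a radar follows a random pattern of period $T$ and is on one tenth of the time. Then $m=-0.8$ and $1/s(m)=28/3$. Below this exponent Predictor can do no better, in the limit, than always predicting "off". Above it his error probability can be made arbitrarily small.

**Remark:** We have not determined the limiting worst-case value for $\beta>1/s(0)$. For the binary symmetric channel, the bounds of Proposition 4.2 show that the advantage $\frac12-v$ is of order $(\beta-1/\rho^2)^{1/2}$ just above the critical exponent, with constants that differ by a factor $\sqrt2$. The proof of Proposition 3.1 uses time invariance and does not cover automata supplied with a free clock.
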